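# A logarithmic barrier for flexibility metrics in processing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldsztajn and Ferragut bounded the mean steady-state occupancy of Join-the-Shortest-Queue on a compatibility graph from below by a geometric sequence, whose ratio is computed from the dispatcher degrees. For identical exponential servers, we study how much any other efficiently computable metric can improve this ratio. We construct pairs of networks with any prescribed load bound $\rho<1$, a common large dispatcher degree $\alpha$, the same spectrum, and the same subgraph counts up to any prescribed size. At every level $i\ge4$, the mean occupancy is at least $\exp(-O(i\alpha))$ in one network and at most $\exp(-\Omega(i\alpha\log\alpha))$ in the other. If 3SAT with $N$ clauses has no randomized algorithm running in time $2^{O(N^{0.91})}$, then no polynomial-time algorithm separates these two behaviors, even when the degree-based ratio is exact in the second case. Under the same assumption, the threshold for approximating the tail exponent in polynomial time is the factor $(\log\alpha)/c$, where $c\ge1$ solves $c\,\mathrm e^{1-c}=\rho$. Metrics based on minimum cuts approach this threshold.

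*Key words:* load balancing, compatibility graph, tail exponent, hardness of approximation.

## 1 Introduction

A dispatcher that can choose among several servers keeps queues much shorter than one that cannot. In the supermarket model, comparing two randomly sampled queues already makes the limiting queue length distribution decay doubly exponentially [15, 19]. When data locality restricts each type of task to a fixed set of servers, the choices are described by a bipartite graph. Sufficiently well-connected graphs perform asymptotically like complete ones [17, 20], which raises the question of how to read the performance of a network from its graph.

Goldsztajn and Ferragut [10] addressed this question with two *flexibility metrics*, $\alpha_G$ and $\beta_G$, both averages of dispatcher degrees. Each metric gives a geometric lower bound for the mean fraction of servers with at least $i$ tasks. If the servers have unit rate and all dispatchers have degree $\alpha$ and arrival rate $\lambda_0$, then the better of the two ratios is $(\lambda_0/\alpha)^\alpha$. This is the cost of one dispatcher congesting its own servers. Dispatchers with overlapping neighborhoods can cause congestion more cheaply, so one may hope to get a much better ratio from overlaps, eigenvalues, or the solution of an optimization problem.

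In this paper we show where such improvements stop, for identical servers. First, we construct networks with the same degrees, spectrum and small subgraph counts, whose occupancies differ by a factor of order $\log\alpha$ in the exponent at every level $i\ge4$. Second, under a hardness assumption for 3SAT, we prove that no polynomial-time algorithm detects this difference. Third, we show that a Hall-type surplus approximates the tail exponent within a logarithmic factor. The leading constants in the last two results match, for every rational arrival rate and load bound.

The overflow of a subset of servers is a classical mechanism in the large deviations of shortest-queue systems [5, 16]. We use the resulting formula for the tail exponent only as a tool, and include a short proof. On the computational side, large deviations rates are undecidable for general constrained random walks [7], and approximation hardness is known for some control problems, such as matching with abandonment [21]. Here the policy is fixed and the difficulty comes from the graph alone. Our reduction rests on Manurangsi's theorem on dense subgraphs [14]. Our examples adapt the twisted constraint systems of [1, 3] and the code-based instances of [2]. We know of no earlier approximation threshold for the tail exponent of this model.

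Section 2 describes the model and Section 3 states the results. Section 4 converts set systems into networks and estimates their occupancy. Sections 5, 6 and 7 prove the main theorems, Section 8 concludes, and Appendix A contains the deferred proofs.

## 2 Model description

A network is a finite bipartite graph $G=(D,S,E)$ without isolated nodes, together with arrival rates $\lambda:D\to(0,\infty)$. Tasks arrive at the dispatchers $d\in D$ as independent Poisson processes of rates $\lambda(d)$. Each task joins a shortest queue in the neighborhood $\mathcal N(d)\subset S$, with uniform tie-breaking. Service times are independent and exponential with unit mean.

We write $\lambda_0:=\min_d\lambda(d)$, $\deg(d):=|\mathcal N(d)|$ and $[n]:=\{1,\dots,n\}$. Logarithms are natural. For $A\subset D$, let $\mathcal N(A):=\bigcup_{d\in A}\mathcal N(d)$ and $\lambda(A):=\sum_{d\in A}\lambda(d)$. The *load* is

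$$\rho_G:=\max_{\emptyset\ne A\subset D}\frac{\lambda(A)}{|\mathcal N(A)|}.$$

We always assume $\rho_G<1$, so the queue length process is ergodic [6]. Let $X=(X(u):u\in S)$ have its stationary law.

### 2.1 Steady-state occupancy

The steady-state occupancy is $q(i):=|\{u:X(u)\ge i\}|/|S|$. The flexibility metrics of [10] are

$$\alpha_G:=\frac1{|S|}\sum_{u\in S}\min_{d:\,u\in\mathcal N(d)}\deg(d)\qquad\text{and}\qquad\beta_G:=\frac1{|D|}\sum_{d\in D}\deg(d).$$

By [10, Theorem 1],

$$\mathbb E[q(i)]\ge\frac{[r(\lambda_0,\alpha_G)]^i}{\alpha_G}\quad\text{for } i\ge\frac1{\lambda_0},\qquad\text{where } r(\lambda_0,x):=\Big(\frac{\lambda_0}x\Big)^x. \tag{1}$$

A similar bound holds with ratio $r(\lambda_0,\beta_G+1)$. We compare these ratios with the best possible one.

**Definition 1.** The *tail exponent* of a network is

$$\kappa_G:=\min_{\emptyset\ne A\subset D}F(A),\qquad\text{where } F(A):=|\mathcal N(A)|\log\frac{|\mathcal N(A)|}{\lambda(A)}.$$

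**Proposition 1.** *If $\rho_G<1$, then $\mathbb E[q(i)]\ge \mathrm e^{-\kappa_Gi}/|S|$ for all $i\ge0$, and $-\frac1i\log\mathbb E[q(i)]\to\kappa_G$ as $i\to\infty$.*

The proof is in Appendix A. Thus a geometric lower bound with a given ratio and some positive prefactor holds if and only if the ratio is at most $\mathrm e^{-\kappa_G}$.

## 3 Main results

For $\rho\in(0,1]$, let $c(\rho)$ be the unique solution $c\ge1$ of $c\,\mathrm e^{1-c}=\rho$. This function is continuous and decreasing, and $c(1)=1$. For the first two theorems, fix rational numbers $\lambda_0>0$ and $\rho\in(0,1)$, and fix $\varepsilon\in(0,1)$.

**Definition 2.** A network is *uniform of degree $\alpha$* if it is connected, its load is less than $\rho$, and every dispatcher has degree $\alpha$ and rate $\lambda_0$. Such a network is *fragile* if

$$\mathbb E[q(i)]\ge\exp\big(-(1+\varepsilon)c(\rho)\alpha i\big)\quad\text{for all } i\ge0,$$

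and it is *robust* if

$$\mathbb E[q(i)]\le[r(\lambda_0,\alpha)]^{(1-\varepsilon)(i-3)}\quad\text{for all } i\ge4.$$

A uniform network has $\alpha_G=\beta_G=\alpha$, and Definition 1 gives

$$\alpha\log(1/\rho)\le\kappa_G\le\alpha\log(\alpha/\lambda_0).$$

Fragile networks are within a constant factor of the lower end of this range. Robust networks are near the upper end, where the ratio in (1) is exact.

The following notion says that two graphs look the same to an observer who tracks $\ell$ nodes at a time.

**Definition 3.** Two networks are *$\ell$-equivalent* if there is a nonempty family $\mathcal F$ of isomorphisms between induced subgraphs of the first and of the second, with the following properties.

- Each $\varphi\in\mathcal F$ is defined on at most $\ell$ nodes, and maps dispatchers to dispatchers and servers to servers.
- The family is closed under restriction.
- If $\varphi\in\mathcal F$ is defined on fewer than $\ell$ nodes, then there is a bijection $\pi$ between the node sets such that $\varphi\cup\{(w,\pi(w))\}\in\mathcal F$ for every node $w$.

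This is Hella's bijective game, which characterizes the $(\ell-1)$-dimensional Weisfeiler–Leman test [3, 11]. Iterating the last property matches the $\ell$-tuples of nodes of the two graphs, so every subgraph with at most $\ell$ nodes occurs equally often in both. If $\ell\ge3$, induction on the length shows that the maps in $\mathcal F$ preserve the number of walks between two nodes. The graphs then have the same degree sequences and adjacency spectrum.

**Theorem 1.** *For every $\ell\ge3$ there are arbitrarily large $\alpha$ and pairs of $\ell$-equivalent uniform networks of degree $\alpha$ such that one is fragile and the other is robust.*

Theorem 1 is proved in Section 5 and needs no complexity assumption. In both networks, the mean total number of waiting tasks is bounded by a constant that depends only on $\rho$; see Lemma 1. Taking disjoint copies changes neither $\alpha$ nor $\mathbb E[q(i)]$, so the gap persists in the large-scale limit with bounded flexibility considered in [10].

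To cover all efficiently computable metrics, we use the following assumption.

**Assumption 1.** No bounded-error randomized algorithm decides the satisfiability of 3SAT formulas with $N$ clauses in time $2^{O(N^{0.91})}$.

This follows from the randomized form of the Almost-Exponential Time Hypothesis of [14]. The refutation of the original Exponential Time Hypothesis reported there has running time $2^{n^{1-o(1)}}$ on $n$ variables and does not affect Assumption 1.

**Theorem 2.** *Suppose that Assumption 1 holds and fix any $\alpha_0$. No bounded-error randomized polynomial-time algorithm, given a uniform network $G$ of degree $\alpha\ge\alpha_0$, distinguishes between the following cases:*

*(a) $G$ is fragile;*

*(b) $G$ is robust and $\mathrm e^{-\kappa_G}=r(\lambda_0,\alpha)$.*

The proof is in Section 6. To interpret the theorem, take any polynomial-time rule that outputs a valid rational ratio for a geometric lower bound. In case (b) its output cannot exceed $r(\lambda_0,\alpha)$. Under Assumption 1, there are therefore fragile networks of arbitrarily large degree on which the rule does not improve the ratio in (1) at all. Likewise, for any fixed $i\ge4$, the quantity $-\log\mathbb E[q(i)]$ cannot be approximated within a factor $o(\log\alpha)$ in polynomial time.

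We now show what can be achieved, for arbitrary degrees and arrival rates.

**Definition 4.** For $\tau\in(\rho_G,1]$, the *surplus* of the network is

$$\sigma_G(\tau):=\min_{\emptyset\ne A\subset D}\Big[|\mathcal N(A)|-\frac{\lambda(A)}\tau\Big]>0.$$

This is a weighted form of the surplus in matching theory [13]. A related slack, the generalized chaining gap, is used for production systems in [18].

**Theorem 3.** *If $\rho_G<\tau\le1$, then*

$$c(\tau)\,\sigma_G(\tau)\le\kappa_G\le\Big[\log\frac{\alpha_G}{\lambda_0}+1+\frac{\rho_G\log(1/\tau)}{\tau-\rho_G}\Big]\sigma_G(\tau). \tag{2}$$

*If $\tau$ and the arrival rates are rational, then $\sigma_G(\tau)$ is computable in polynomial time.*

**Example 1.** Take the complete bipartite graph with $n\ge2$ servers and $n-1$ dispatchers of unit rate. Then $\kappa_G=n\log(n/(n-1))\le2$. The exponent in (1) is $n\log n$, whereas $\sigma_G(1)=1$ and (2) gives the exponent $1+\log n$.

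Theorem 3 is proved in Section 7. Together with Theorem 2, it yields a sharp threshold.

**Theorem 4.** *Fix rational $\lambda_0>0$ and $\rho\in(0,1]$, and let $\varepsilon\in(0,1)$. Consider the networks with rational arrival rates, minimum arrival rate $\lambda_0$ and load less than $\rho$. There are a constant $C$ and a polynomial-time computable function $\hat\kappa$ such that all these networks satisfy*

$$\kappa_G\le\hat\kappa(G)\le\Big[(1+\varepsilon)\frac{\log\alpha_G}{c(\rho)}+C\Big]\kappa_G.$$

*Under Assumption 1, no such $C$ and $\hat\kappa$ exist if $1+\varepsilon$ is replaced by $1-\varepsilon$.*

*Proof.* If $\rho=1$, take $\tau=1$. Otherwise take a rational $\tau\in(\rho,1]$ with $c(\tau)\ge c(\rho)/(1+\varepsilon)$. In both cases the bracket in (2) is $\log\alpha_G+O(1)$. Let $\hat\kappa(G)$ be $\sigma_G(\tau)$ times an integer that exceeds the bracket by at most two. Theorem 3 gives the first claim.

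Suppose that $\hat\kappa$ achieves the bound with $1-\varepsilon$, and that $\rho<1$. Fragile networks have $\kappa_G\le(1+\varepsilon)c(\rho)\alpha$ by Proposition 1, and hence $\hat\kappa(G)\le(1-\varepsilon^2)\alpha\log\alpha+O(\alpha)$. In case (b) of Theorem 2 we have $\hat\kappa(G)\ge\alpha\log(\alpha/\lambda_0)$. So $\hat\kappa$ distinguishes the two cases for large $\alpha$, a contradiction. If $\rho=1$, apply this argument with $\varepsilon/2$ and a rational $\rho'<1$ such that $(1-\varepsilon)c(\rho')\le1-\varepsilon/2$. ∎

## 4 From set systems to networks

Theorems 1 and 2 use the same construction. It makes a small set that contains many members of a set system into a set of servers that is easy to congest.

Choose rational numbers $y>0$ and $\eta\in(0,\varepsilon/10)$ such that

$$(1+2\eta+y)\log\frac{1+2\eta+y}{\rho y}<(1+\varepsilon)c(\rho). \tag{3}$$

This is possible because the left side equals $c(\rho)$ at $\eta=0$ and $y=1/(c(\rho)-1)$.

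A *set system* is a family $(T_j:j\in J)$ of subsets of a finite set $\Omega$. Our set systems come with positive integers $k,m,M$ and a real number $K$ satisfying

$$\max_j|T_j|\le k\le m\le M^{\eta/20},\qquad M\le|J|\le \mathrm e^{\sqrt m},\qquad K\ge(\log M)^2. \tag{4}$$

**Definition 5.** The system is *clustered* if some $W\subset\Omega$ with $|W|\le k$ contains $T_j$ for at least $M$ indices $j$. It is *scattered* if every $W\subset\Omega$ with $|W|\le Kk$ contains $T_j$ for at most $m$ indices $j$.

Write $\lambda_0/\rho=a_0/b_0$ with positive integers $a_0,b_0$, and set

$$a:=a_0m,\qquad b:=b_0m,\qquad\alpha:=\lfloor aM/y\rfloor,\qquad B:=\lfloor\eta\alpha/k\rfloor.$$

The dispatchers are $D:=J\times[b]$, each of rate $\lambda_0$. We call $\{j\}\times[b]$ *group $j$*; its total arrival rate is $\lambda_0b=\rho a$. Each dispatcher $d$ carries a *label* $\chi_d\in\{0,1\}^L$, where $0\le L\le\eta\alpha$. There are four disjoint kinds of servers, and a dispatcher $d$ in group $j$ is compatible with:

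- the $a$ *reserved* servers $\{j\}\times[a]$;
- the *block* servers $T_j\times[B]$, taken from $\Omega\times[B]$;
- the *label* servers $\{(s,\chi_d(s)):s\in[L]\}$, taken from $[L]\times\{0,1\}$;
- the first $\alpha-a-B|T_j|-L$ servers of a common list of *core* servers.

Unused servers are discarded. The combination of reserved servers and a common core resembles the dandelion networks of [9].

**Proposition 2.** *There is $M_0$, depending only on the constants fixed above, such that if (4) holds and $M\ge M_0$, then the network is uniform of degree $\alpha$ and has the following properties.*

*(a) If the set system is clustered, then the network is fragile.*

*(b) If the set system is scattered, then the network is robust.*

*(c) If the set system is scattered and the labels of any two dispatchers differ in at least $\eta\alpha/8$ positions, then $\kappa_G=\alpha\log(\alpha/\lambda_0)$.*

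In the rest of this section $M$ is large, and all estimates are uniform over set systems satisfying (4) and over labels. From (4) and $|S|\le\alpha b|J|$ we get

$$m\to\infty,\quad \alpha/M\to\infty,\quad\log\alpha=O(\log M),\quad a+k=o(\alpha),\quad\log|S|=o(\alpha). \tag{5}$$

For $i\ge1$, define

$$Y_i:=|\{u:X(u)\ge i\}|\qquad\text{and}\qquad Z_i:=\sum_{u\in S}(X(u)-i)^+.$$

Thus $Z_1$ is the total number of waiting tasks. The next lemma, proved in Appendix A, shows that the reserved servers keep this number small.

**Lemma 1.** *There is $\theta>0$, depending only on $\rho$, such that for all large $M$ the constructed network satisfies $\mathbb P(Z_1\ge t)\le6\mathrm e^{-\theta t}$ for all $t\ge0$.*

*Proof of Proposition 2.* By (5), every dispatcher is compatible with the first core server. So the network is connected, and all dispatchers have degree $\alpha$. If a nonempty set $A$ meets $g$ groups, then $\lambda(A)\le\rho ag$ and $|\mathcal N(A)|>ag$. Hence $\rho_G<\rho$ and the network is uniform.

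*Part (a).* Let $A$ consist of $M$ groups whose sets $T_j$ lie in a common set of size at most $k$. Then $\lambda(A)=\rho aM=(\rho y+o(1))\alpha$. Counting the four kinds of servers gives

$$|\mathcal N(A)|\le aM+Bk+2L+(\alpha-L)\le(1+2\eta+y+o(1))\alpha.$$

By (3) and (5), $\kappa_G+\log|S|\le(1+\varepsilon)c(\rho)\alpha$ for large $M$. Proposition 1 now shows that the network is fragile.

*A property of scattered systems.* Let $R:=\eta\alpha K/2$, so that $R/(\alpha\log\alpha)\to\infty$. If $A$ meets more than $m$ groups, then the corresponding sets $T_j$ cover more than $Kk$ elements, and $|\mathcal N(A)|>BKk\ge R$. Also, $\rho am\le a_0M^{\eta/10}\le\alpha^{\eta/10}$ for large $M$. Therefore

$$|\mathcal N(A)|\le R\quad\Longrightarrow\quad\lambda(A)\le\alpha^{\eta/10}. \tag{6}$$

*Part (c).* Singletons have $F(A)=\alpha\log(\alpha/\lambda_0)$. If $|\mathcal N(A)|>R$, then $F(A)\ge R\log(1/\rho)$, which is larger. In the remaining case, $|A|\ge2$ and $|\mathcal N(A)|\le R$. The labels give $|\mathcal N(A)|\ge(1+\eta/8)\alpha$, so (6) implies

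$$F(A)\ge(1+\eta/8)(1-\eta/10)\,\alpha\log\alpha.$$

The constant in front exceeds one, so singletons minimize $F$ for large $M$.

*Part (b).* Let $A_l$ be the set of dispatchers all of whose servers have at least $l$ tasks. The quantity $Z_l$ increases by one at rate $\lambda(A_l)$ and decreases by one at rate $Y_{l+1}$. Equating the stationary rates of crossings between $t'$ and $t'+1$, and summing over $t'\ge t$, gives

$$\mathbb E\big[Y_{l+1}\mathbf 1_{\{Z_l\ge t+1\}}\big]=\mathbb E\big[\lambda(A_l)\mathbf 1_{\{Z_l\ge t\}}\big]\quad\text{for integers } t\ge0. \tag{7}$$

Take $t=0$. Since $\lambda(D)<|S|$, and $A_l$ is empty unless $Y_l\ge\alpha$, we obtain

$$\mathbb E[q(l+1)]\le\mathbb P(Y_l\ge\alpha). \tag{8}$$

We will also use that $Z_l\ge(l'-l)Y_{l'}$ whenever $l'>l$.

Fix $i\ge4$ and put

$$n:=i-3,\qquad l:=2+\lfloor\eta n\rfloor,\qquad H:=\lceil(\log\alpha)^2\rceil.$$

Then $l-1\ge\eta n$ and $i-1-l\ge(1-\eta)n$. Consider the exceptional event

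$$\mathcal B:=\{Y_l>R\}\cup\{Y_{Hn+2}\ge1\}.$$

By Markov's inequality, (8) and Lemma 1,

$$\mathbb P(\mathcal B)\le\mathbb P(Z_1\ge\eta nR)+|S|\,\mathbb P(Z_1\ge Hn\alpha)\le6\mathrm e^{-\theta\eta nR}+6|S|\mathrm e^{-\theta Hn\alpha}.$$

Both $R$ and $H\alpha$ grow faster than $\alpha\log\alpha$. Hence, for large $M$ and simultaneously for all $n\ge1$,

$$|S|\,\mathbb P(\mathcal B)\le\alpha^{-n\alpha}. \tag{9}$$

Outside $\mathcal B$ we have $|\mathcal N(A_l)|\le Y_l\le R$, so $\lambda(A_l)\le\alpha^{\eta/10}$ by (6). Moreover, no queue exceeds $Hn+1$, so $Z_l\le HnY_{l+1}$. Let $p(t):=\mathbb P(\{Z_l\ge t\}\setminus\mathcal B)$. Then (7) and (9) yield

$$\frac{t+1}{Hn}\,p(t+1)\le\alpha^{\eta/10}p(t)+\alpha^{-n\alpha}.$$

For $t\ge t_0:=\lfloor\eta n\alpha\rfloor$, we have $Hn/(t+1)\le H/(\eta\alpha)$. Thus, for large $M$,

$$p(t+1)\le\alpha^{-(1-\eta)}p(t)+\alpha^{-n\alpha}.$$

Iterate this inequality from $t_0$ to $t_1:=(i-1-l)\alpha$. There are at least $(1-2\eta)n\alpha$ steps, so $p(t_1)\le\alpha^{-(1-3\eta)n\alpha}+2\alpha^{-n\alpha}$. Using (8) and (9) again,

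$$\mathbb E[q(i)]\le\mathbb P(Y_{i-1}\ge\alpha)\le p(t_1)+\mathbb P(\mathcal B)\le4\alpha^{-(1-3\eta)n\alpha}.$$

Since $3\eta<\varepsilon$, the right side is at most $(\lambda_0/\alpha)^{(1-\varepsilon)n\alpha}$ for all $n\ge1$ once $M$ is large. ∎

## 5 Proof of Theorem 1

We build a clustered set system and twist it by random shifts. The shifts destroy the cluster, but any $\ell$ of them can be undone by polynomial interpolation.

Let $g:=\lceil60/\eta\rceil$ and $s:=5g\ell$. For a large prime $p>s$, set

$$v:=p^s,\qquad M:=v^g,\qquad k:=pv,\qquad m:=3pv^2,\qquad K:=p/2.$$

Let $\mathcal P$ be the set of polynomials over $\mathbb F_p$ of degree less than $s$, so $|\mathcal P|=v$. Define $\Omega:=\mathbb F_p\times[v]\times\mathbb F_p$ and $J:=[M]\times\mathcal P$. Given functions $\phi_n:\mathbb F_p\to[v]$ and $\psi_n:\mathbb F_p\to\mathbb F_p$ for $n\in[M]$, consider the two set systems

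$$T^0_{n,f}:=\{(x,\phi_n(x),f(x)):x\in\mathbb F_p\},\qquad T^1_{n,f}:=\{(x,\phi_n(x),f(x)+\psi_n(x)):x\in\mathbb F_p\}.$$

Condition (4) holds for large $p$, because $m\le v^3\le M^{\eta/20}$ and $\log|J|=O(\log p)$. The first system is clustered, since $\mathbb F_p\times[v]\times\{0\}$ has $k$ elements and contains $T^0_{n,0}$ for all $n$.

**Lemma 2.** *For large $p$, the functions can be chosen so that any two of the $\phi_n$ agree at fewer than $5g$ points and the second system is scattered.*

*Proof.* Choose all function values independently and uniformly. Since $p\le\sqrt v$, the first property fails with probability at most $M^2(p/v)^{5g}\le v^{-g/2}$.

Fix $W\subset\Omega$ with $|W|\le Kk=|\Omega|/2$. Let $w_x$ be the fraction of $\{x\}\times[v]\times\mathbb F_p$ that lies in $W$. The inequality of arithmetic and geometric means gives

$$\mathbb P(T^1_{n,f}\subset W)=\prod_xw_x\le2^{-p}.$$

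Say that $W$ *captures* $n$ if it contains $T^1_{n,f}$ for some $f$. These events are independent over $n$, and each has probability at most $v2^{-p}$. For large $p$, the probability that $W$ captures at least $3pv$ indices is therefore at most

$$(Mv2^{-p})^{3pv}\le2^{-3p^2v/2}.$$

There are at most $2^{p^2v}$ sets $W$. So, with probability tending to one, each captures fewer than $3pv$ indices and contains at most $3pv\cdot v=m$ members of the system. ∎

Fix such functions, and let $G^0$ and $G^1$ be the networks obtained with $L=0$. By Proposition 2, they are uniform of the same degree, $G^0$ is fragile and $G^1$ is robust. The degree tends to infinity with $p$. It remains to prove $\ell$-equivalence.

Call the pairs $(x,\phi_n(x))$ the *cells* of the index $n$. We assign an *owner* to each node outside the core. The index $n$ owns the dispatchers and reserved servers of all groups $(n,f)$. The cell $(x,x')$ owns the block servers of all elements $(x,x',z)$. Every $z\in\mathbb F_p$ occurs here in both networks, because $\mathcal P$ contains the constants. Thus $G^0$ and $G^1$ have the same nodes. In both, each core server is compatible with all dispatchers.

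A *shift* on a set $O$ of owners consists of a polynomial $h_n\in\mathcal P$ for each index $n\in O$, and a value $\gamma(x,x')\in\mathbb F_p$ for each cell that is in $O$ or is a cell of an index in $O$. We require that

$$\gamma(x,\phi_n(x))=h_n(x)+\psi_n(x)\quad\text{for all indices } n\in O\text{ and all } x\in\mathbb F_p. \tag{10}$$

A shift defines a map from $G^0$ to $G^1$ on the core and the nodes owned by $O$. The map fixes the core, sends group $(n,f)$ to group $(n,f+h_n)$, and sends the element $(x,x',z)$ to $(x,x',z+\gamma(x,x'))$. It leaves the coordinates in $[a]$, $[b]$ and $[B]$ unchanged. This map permutes the nodes of each owner, and by (10) it preserves adjacency and nonadjacency.

If $|O|<\ell$, then a shift on $O$ extends to any additional owner. For a new cell, keep the value of $\gamma$ if it is already defined and choose it arbitrarily otherwise. For a new index $n$, Lemma 2 shows that $\gamma$ is already defined on at most $5g\ell=s$ cells of $n$. Interpolation gives $h_n\in\mathcal P$ satisfying (10) at these cells, and (10) defines $\gamma$ at the others.

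Let $\mathcal F$ consist of the restrictions of these maps to sets of at most $\ell$ nodes. Suppose that $\varphi\in\mathcal F$ is defined on fewer than $\ell$ nodes. It comes from a shift on the set $O$ of their owners, and $|O|<\ell$. For each owner $o$, fix an extension to $O\cup\{o\}$ and use it to permute the nodes of $o$. Together with the identity on the core, these permutations form the bijection $\pi$ required in Definition 3. This proves Theorem 1. ∎

## 6 Proof of Theorem 2

For a 3SAT formula $\Phi$ with $n$ variables and an integer $s$, define a graph $\Gamma(\Phi,s)$. Its vertices are the assignments to exactly $s$ variables, viewed as $s$-subsets of the $2n$ literals. Two distinct vertices are adjacent if they are consistent and their union satisfies every clause whose variables it assigns completely. We use two known results.

**Proposition 3** (Dinur [4] and Manurangsi; see [14, Theorems 6 and 7]). *There are $\delta>0$ and a polynomial-time map that takes a 3SAT formula $\Phi_0$ with $N$ clauses to a 3SAT formula $\Phi$ with $n=O(N\operatorname{polylog}N)$ variables, with the following properties. If $\Phi_0$ is satisfiable, then so is $\Phi$. Otherwise $\Phi$ is unsatisfiable and, for each integer $s\in[n^{3/4}/\delta,n/2]$, any $\binom ns$ vertices of $\Gamma(\Phi,s)$ span at most a fraction $2^{-\delta s^4/n^3}$ of the possible edges.*

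**Proposition 4** (Kruskal–Katona, in the form of [12, Problem 13.31]). *Let $1\le h\le s$ be integers and let $x\ge s$ be real. If a family of $s$-sets has $\binom xs$ members, then at least $\binom xh$ sets of size $h$ are contained in some member.*

Suppose that an algorithm distinguishes the cases in Theorem 2. Given $\Phi_0$, compute $\Phi$. We may assume that $n$ is large, since otherwise $\Phi$ can be solved by enumeration. Set

$$s:=\lceil n^{0.9}\rceil,\qquad w:=\lceil n^{0.65}\rceil,\qquad h:=\lceil n^{0.4}\rceil,\qquad Q:=\binom ns,$$

$$M:=2^{\lceil\sqrt n\rceil},\qquad k:=\binom nh,\qquad m:=\binom{2n}h,\qquad K:=\frac1k\binom{n+w}h.$$

Let $\Omega$ consist of all $h$-sets of literals, so $|\Omega|=m$. For an edge $j$ of $\Gamma(\Phi,s)$, let $T_j$ consist of the $h$-sets contained in at least one endpoint of $j$. Form $J$ by retaining each edge independently with probability $\pi$, where $\pi$ is the power of $1/2$ such that

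$$2M\le\pi\binom Q2<4M.$$

If $|J|<M$, answer that $\Phi_0$ is unsatisfiable. Otherwise (4) holds for large $n$, because

$$|T_j|\le2\binom sh\le k,\qquad 2^h\le m\le(2n)^h,\qquad|J|\le(2n)^{2s},\qquad K\ge\Big(1+\frac wn\Big)^h\ge \mathrm e^{n^{0.05}/2}.$$

**Lemma 3.** *With probability tending to one, $(T_j:j\in J)$ is clustered if $\Phi_0$ is satisfiable, and scattered if it is not.*

*Proof.* View a satisfying assignment of $\Phi$ as a set of $n$ literals, and let $W$ be the family of its $k$ subsets of size $h$. Its $Q$ subsets of size $s$ form a clique, and $T_j\subset W$ for each edge $j$ of this clique. The number of retained clique edges is binomial with mean at least $2M$, so it is at least $M$ with probability tending to one. In particular, $|J|\ge M$ on this event.

Now let $\Phi_0$ be unsatisfiable, and fix $W\subset\Omega$ with $|W|\le Kk=\binom{n+w}h$. Let $U$ be the set of vertices all of whose $h$-subsets are in $W$. Then $T_j\subset W$ if and only if both endpoints of $j$ are in $U$. By Proposition 4,

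$$|U|\le\binom{n+w}s\le Q\Big(1+\frac w{n-s}\Big)^s\le Q\mathrm e^{2ws/n}.$$

If $|U|<Q$, enlarge $U$ to size $Q$. Averaging Proposition 3 over the $Q$-subsets of $U$ shows that $U$ has edge density at most $2^{-\delta n^{0.6}}$. The expected number of retained edges inside $U$ is therefore at most

$$\frac\pi2Q^2\mathrm e^{4ws/n}2^{-\delta n^{0.6}}\le8M\mathrm e^{4ws/n}2^{-\delta n^{0.6}}\le\frac14$$

for large $n$, since $ws/n=O(n^{0.55})$ and $\log M=O(n^{0.5})$. A binomial variable with mean at most $1/4$ is at least $m$ with probability at most $4^{-m}$. A union bound over the at most $2^m$ sets $W$ finishes the proof. ∎

We construct the labels with the Gilbert–Varshamov greedy procedure. Let $L_0:=\lceil8\log|D|\rceil$. By Hoeffding's inequality, a Hamming ball of radius $L_0/4$ contains at most a fraction $\mathrm e^{-L_0/8}\le1/|D|$ of $\{0,1\}^{L_0}$. Greedy selection thus finds $|D|$ words at pairwise distance at least $L_0/4$, in time $|D|^{O(1)}$. Repeat each word $\lfloor\eta\alpha/L_0\rfloor$ times. Since $L_0=o(\alpha)$, the resulting labels have length $L\in[\eta\alpha/2,\eta\alpha]$ and pairwise distance at least $\eta\alpha/8$.

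Build the network of Section 4, whose degree exceeds $\alpha_0$ for large $n$. By Lemma 3 and Proposition 2, the following holds with probability tending to one. A satisfiable formula produces a network in case (a). An unsatisfiable formula is either rejected directly or produces a network in case (b). The construction and the assumed algorithm together take time $2^{O(n^{0.9}\log n)}\le2^{O(N^{0.91})}$. This contradicts Assumption 1 and proves Theorem 2. ∎

## 7 Proof of Theorem 3

Write $c:=c(\tau)$ and $\sigma:=\sigma_G(\tau)$, and note that $\log(c/\tau)=c-1$. For any nonempty $A$ with $n:=|\mathcal N(A)|$, the inequality $\log x\ge1-1/x$ gives

$$F(A)=n\log\frac{n\tau}{c\lambda(A)}+n(c-1)\ge c\Big(n-\frac{\lambda(A)}\tau\Big)\ge c\sigma.$$

This proves the first inequality in (2).

For the second, let $A$ attain the surplus and put $x:=\lambda(A)/\tau$, so that $|\mathcal N(A)|=\sigma+x$. Then

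$$\kappa_G\le F(A)=\sigma\log\Big(\frac\sigma{\lambda(A)}+\frac1\tau\Big)+x\log\Big(1+\frac\sigma x\Big)+x\log\frac1\tau.$$

Some dispatcher has degree at most $\alpha_G$, so $\sigma\le\alpha_G-\lambda_0/\tau$. Since $\lambda(A)\ge\lambda_0$, the first term is at most $\sigma\log(\alpha_G/\lambda_0)$. The second term is at most $\sigma$. Finally, $\tau x\le\rho_G(\sigma+x)$ implies $x\le\rho_G\sigma/(\tau-\rho_G)$, which bounds the third term as required.

To compute $\sigma$, fix $d_0\in D$ and form a flow network. Join a source to each dispatcher $d$ with capacity $\lambda(d)/\tau$, except that the arc to $d_0$ has infinite capacity. Direct the edges of $G$ toward the servers with infinite capacity, and join each server to a sink with unit capacity. The minimum cut has value

$$\min_{A\ni d_0}\Big[\frac{\lambda(D\setminus A)}\tau+|\mathcal N(A)|\Big].$$

Subtracting $\lambda(D)/\tau$ and minimizing over $d_0$ gives $\sigma$. This proves Theorem 3. ∎

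## 8 Conclusion

For uniform networks with a fixed load bound, the exponent obtained from degrees in [10] is within a logarithmic factor of the true one. Spectra and counts of bounded subgraphs cannot remove this factor. Under Assumption 1 no efficient metric can, and the optimal leading constant is $1/c(\rho)$.

These are worst-case results, and the constructions have large dispatcher degrees and very unequal server degrees. Better approximations may exist for graphs that are regular on both sides. Also, the occupancy bound given by Theorem 3 and Proposition 1 has prefactor $1/|S|$, so it complements the size-independent bounds of [10] without replacing them.

## Appendix A: Additional proofs

Let $\mathcal L$ be the generator of the queue length process, whose jump rates are bounded. We use the standard drift bound [8]: if $V$ and $f$ are nonnegative and $\mathcal LV\le C-f$ everywhere, then $\mathbb E[f(X)]\le C$.

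*Proof of Proposition 1.* Write $x(U):=\sum_{u\in U}x(u)$. The lower bound applies the single-server comparison of [10, Proposition 1] to a set of dispatchers. Let $A$ minimize $F$ and let $U:=\mathcal N(A)$. The total $X(U)$ increases at rate at least $\lambda(A)$ and decreases at rate at most $|U|$. Balancing crossings gives

$$|U|\,\mathbb P(X(U)\ge t+1)\ge\lambda(A)\,\mathbb P(X(U)\ge t).$$

Hence $\mathbb P(X(U)\ge i|U|)\ge \mathrm e^{-\kappa_Gi}$, and $q(i)\ge1/|S|$ on this event.

For the upper bound, fix $\delta>0$ and let $w(t):=t/\kappa_G+\delta\sqrt t$. This function is strictly increasing and strictly concave, with $w(0)=0$. For nonempty $U\subset S$, define

$$\theta_U:=\frac1{w(|U|)},\qquad V_U(x):=\mathrm e^{\theta_Ux(U)},\qquad\|x\|:=\max_{U\ne\emptyset}\theta_Ux(U).$$

Let $\Lambda(U)$ be the total rate of the dispatchers with $\mathcal N(d)\subset U$. Since $t\log(t/\Lambda)$ increases for $t\ge\Lambda$, Definition 1 gives $\Lambda(U)\le|U|\mathrm e^{-\kappa_G/|U|}<|U|\mathrm e^{-\theta_U}$.

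Call $U$ a *top set* for $x$ if all its queues are nonempty and strictly longer than every queue outside $U$. A top set receives tasks at rate exactly $\Lambda(U)$. So there is $c_1>0$, independent of $x$ and $U$, such that top sets satisfy

$$\mathcal LV_U(x)=(\mathrm e^{\theta_U}-1)\big(\Lambda(U)-|U|\mathrm e^{-\theta_U}\big)V_U(x)\le-c_1V_U(x).$$

Suppose that $U$ is not a top set. If $x(u)=0$ for some $u\in U$, then $x(U)\le w(|U|-1)\|x\|$. Otherwise $x(v)\ge x(u)$ for some $u\in U$ and $v\notin U$, and

$$x(U)\le\frac{x(U\setminus\{u\})+x(U\cup\{v\})}2\le\frac{w(|U|-1)+w(|U|+1)}2\|x\|.$$

In both cases $\theta_Ux(U)\le(1-\xi)\|x\|$, for some $\xi\in(0,1)$ independent of $x$ and $U$. In particular, if $x\ne0$, then a set attaining $\|x\|$ is a top set. Summing over $U$, we find constants $C_1,C_2$ such that

$$\mathcal L\Big(\sum_UV_U\Big)(x)\le-c_1\mathrm e^{\|x\|}+C_1\mathrm e^{(1-\xi)\|x\|}\le C_2-\frac{c_1}2\mathrm e^{\|x\|}\quad\text{for all }x.$$

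Thus $\mathbb E[\mathrm e^{\|X\|}]<\infty$. Since $X(u)\le w(1)\|X\|$, we get $\mathbb E[q(i)]=O(\mathrm e^{-i/w(1)})$. Letting $\delta\to0$ completes the proof. ∎

*Proof of Lemma 1.* Let $\zeta:=\rho^{-1/3}>1$ and define $\theta$ by $\mathrm e^\theta=(1+\zeta)/2$. Let $n_j$ be the number of busy reserved servers of group $j$. Regarding $n_j$ and $Z_1$ as functions of the state, set

$$V:=\mathrm e^{\theta Z_1}\prod_{j\in J}\big(1+\zeta^{n_j-a}\big)\qquad\text{and}\qquad t_j:=\frac{\zeta^{n_j-a}}{1+\zeta^{n_j-a}}\le\frac12.$$

An arrival at group $j$ multiplies $V$ by at most $1+(\zeta-1)t_j$. Indeed, if $n_j<a$, then the task goes to an idle server, so $Z_1$ is unchanged and only $n_j$ can increase. If $n_j=a$, then only $Z_1$ can increase, and $\mathrm e^\theta=1+(\zeta-1)t_j$.

Departures never increase $V$. A departure from a queue with at least two tasks multiplies $V$ by $1-(\zeta-1)/(\zeta+1)$. A departure that empties a reserved server of group $j$ multiplies $V$ by $1-(\zeta-1)t_j/\zeta$. Since $t_j/\zeta\le1/(\zeta+1)$, the latter factor is an upper bound for every departure from a reserved server of that group.

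If $Z_1\ge1$, count one server with at least two tasks separately. At least $n_j-1$ busy reserved servers remain in each group, so

$$\frac{\mathcal LV}{(\zeta-1)V}\le\sum_{j\in J}t_j\Big(\rho a-\frac{n_j-1}\zeta\Big)-\frac{\mathbf 1_{\{Z_1\ge1\}}}{\zeta+1}.$$

If $n_j\ge a/\zeta$, then the expression in parentheses is at most $(\zeta^{-3}-\zeta^{-2})a+1$, which is at most $-1$ for large $M$. Otherwise it is at most $a+1$, and $t_j\le\zeta^{-(1-1/\zeta)a}$. Hence

$$\frac{\mathcal LV}{(\zeta-1)V}\le|J|(a+2)\zeta^{-(1-1/\zeta)a}-\sum_{j\in J}t_j-\frac{\mathbf 1_{\{Z_1\ge1\}}}{\zeta+1}.$$

Because $|J|\le \mathrm e^{\sqrt a}$ and $a\to\infty$, the first term is at most $1/(2\zeta+2)$ for large $M$.

If $V\ge \mathrm e$, then either $Z_1\ge1$ or $1\le\sum_j\log(1+\zeta^{n_j-a})\le2\sum_jt_j$. In both cases the last two terms add up to at most $-1/(\zeta+1)$. With $\xi:=(\zeta-1)/(2\zeta+2)$, we conclude that $\mathcal LV\le-\xi V$ when $V\ge \mathrm e$, and $\mathcal LV\le\xi V$ otherwise. So $\mathcal LV\le\xi(2\mathrm e-V)$ everywhere, and the drift bound gives

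$$\mathbb E[\mathrm e^{\theta Z_1}]\le\mathbb E[V(X)]\le2\mathrm e<6.$$

The lemma follows from Markov's inequality. ∎
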